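\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
{\Large\bf When Additivity Forces Sparsity in Fr\'echet Regression}
\vskip.4cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The additive Fr\'echet model assumes that, for every reference point $y$, the conditional mean of $d^2(Y,y)-d^2(Y,y_0)$ is a sum of functions of single covariates. In a Hilbert space this is the ordinary additive model. We show that on a large class of manifolds it forces sparsity. Suppose that the covariates range over a product set on which the conditional Fr\'echet variance is at most $\sigma^2$. On every closed Riemannian manifold, once at most $r$ suitable covariates are fixed, all the others together move the conditional Fr\'echet mean by at most $C\sigma$. The constants $r$ and $C$ depend only on the manifold. On a Hadamard manifold with cocompact isometry group, such a bound holds if and only if there is no Euclidean factor. On round spheres, real and complex projective spaces, and hyperbolic spaces of dimension at least two, $r=1$ and $C$ is an absolute constant. The same holds for positive definite matrices under the affine-invariant metric, when movement is measured up to scale by Hilbert's projective distance. As an application, consider $n$ observations of $p$ uniform binary covariates, with $n<p\le e^{c_0n}$ and noise bounded by $\sigma\le1$. On a cocompact Hadamard manifold without a Euclidean factor, the minimax squared error has order $\sigma^2\sqrt{(\log p)/n}$ with no sparsity assumption. With a Euclidean factor it is infinite.
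\end{abstract}

\section{Introduction}

Directions, rotations, shapes and covariance matrices are common examples of \emph{random objects}: observations that can be compared through a distance but have no intrinsic sum. Fr\'echet regression \citep{PM} relates such a response $Y$ to covariates $X=(X_1,\dots,X_p)$ through the point $m(x)$ that minimizes $\E[d^2(Y,y)\mid X=x]$ over $y$. When $p$ is large, some structure is needed both to estimate $m$ and to decide which covariates matter.

For real responses, the usual structure consists of two separate assumptions. Additivity removes interactions \citep{Stone}, and sparsity limits the number of active covariates \citep{Rav}. Additive models have been extended to Hilbert spaces \citep{JP} and Lie groups \citep{LMP}, where an algebraic operation is available. \citet{TWM} studied variable selection for global linear Fr\'echet regression.

\citet{Yang} proposed a way to dispense with algebraic operations. They require the conditional mean of the scalar $d^2(Y,y)-d^2(Y,y_0)$ to be additive, and they select variables by penalized regression of this scalar on the covariates. Their Theorem~1 shows that the model holds for every $y$ when the response follows an additive model in a Hilbert embedding. \citet{Choi} minimize the additive projection of $\E[d^2(Y,y)\mid X]$. They note that additivity for every $y$ suffices for their target to equal $m$. These proposals are meant for general response spaces, which raises a basic question: \emph{outside Hilbert spaces, which regression functions can such a model describe?}

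We answer this question, up to the noise level, for the main families of manifolds used in statistics. On these spaces sparsity follows from additivity. Assume that the covariates range over a product set, that the model holds at every reference point, and that all conditional Fr\'echet variances are at most $\sigma^2$. Then $m$ is uniformly within $C\sigma$ of a function of $r$ covariates, where $r$ and $C$ do not depend on $p$ or on the strength of the signal. Theorem~\ref{thm:closed} proves this on every closed manifold, without a curvature assumption, and also covers approximate additivity. Theorem~\ref{thm:hadamard} shows that among cocompact Hadamard manifolds the only exceptions are those with a Euclidean factor. This is a converse to Theorem~1 of \citet{Yang} within that class. Theorem~\ref{thm:one} gives $r=1$, with a dimension-free constant, for spheres, real and complex projective spaces, uniformly negatively curved Hadamard manifolds, and positive definite matrices considered up to scale. Theorem~\ref{thm:minimax} derives a minimax dichotomy for binary covariates and bounded noise.

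The closest result in spirit is the theorem of \citet{FKN}, by which a Boolean function that is nearly linear nearly depends on one coordinate. \citet{RS} treat blocks of coordinates, as we also do. In that setting rigidity comes from a two-valued range. Here the range is a continuum, and rigidity comes from curvature or from the cut locus. \citet{Lyt} uses the span of differences of squared distances to study product decompositions of metric spaces. \citet{Ly14,Ly20} shows that expected distances determine a law on hyperbolic space and on certain subsets of spheres. Our two general theorems need no such identification, which fails for squared distances on every nontrivial product.

Section~2 fixes the setting, and Section~3 gives the model and examples. Section~4 states the structure theorems, Section~5 treats estimation, and Section~6 concludes. All proofs are in the supplement that follows.

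\section{Preliminaries}

\textbf{Notations and Setup.} The response space $M$ is a smooth, complete, connected Riemannian manifold without boundary, of dimension $q\ge1$, with geodesic distance $d$. We write $\rho_y=d^2(\cdot,y)$ and $\osc f=\sup f-\inf f$. A function of $x=(x_1,\dots,x_p)$ is \emph{additive} if it is a sum of functions of single coordinates.

\begin{assumption}[Product Domain]\label{ass:prod}
The conditional law $P_x$ of the response is specified for every $x$ in a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$ of nonempty sets.
\end{assumption}

The sets $\mathcal X_j$ are arbitrary, so the covariates may themselves be objects. Their distribution plays no role until Section~5.

\textbf{Fr\'echet Regression.} Let $Y_x$ have law $P_x$, let $F_x(y)=\E\,d^2(Y_x,y)$, and let $m(x)$ be any minimizer of $F_x$.

\begin{assumption}[Noise Level]\label{ass:noise}
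For some finite $\sigma\ge0$, we have $F_x(m(x))\le\sigma^2$ for all $x\in\mathcal X$.
\end{assumption}

Both assumptions are in force throughout. If the noise level varies greatly, the results can be applied on any product subset of $\mathcal X$.

\textbf{Response Spaces.} The manifold $M$ is \emph{closed} if it is compact. Examples include spheres, tori, rotation groups, and Grassmann and Stiefel manifolds. It is \emph{Hadamard} if it is simply connected with nonpositive sectional curvature. In that case $\log_y=\exp_y^{-1}$ is defined on all of $M$ and is $1$-Lipschitz. It is \emph{cocompact} if the images of some compact set under isometries cover $M$, as holds for every homogeneous space. It has a \emph{Euclidean factor} if it is isometric to $\R\times N$, where $N$ may be a point.

\section{Methodology}

Subsection~3.1 states the model, and Subsection~3.2 introduces the notion of sparsity that it implies.

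\subsection{Additive Modeling}

Fix $y_0\in M$ and put $D(y,x)=F_x(y)-F_x(y_0)$. The \emph{additive model} of \citet{Yang}, imposed at every reference point, is
\begin{equation}\label{model}
D(y,x)=\sum_{j=1}^p f_j(y,x_j)\qquad\text{for all }y\in M,\ x\in\mathcal X .
\end{equation}
It does not depend on $y_0$, and it is weaker than additivity of $F_x(y)$ itself. No regularity of the $f_j$ is required. We measure departure from the model by
\[
\varepsilon=\sup_{y\in M}\ \inf_{f\text{ additive}}\ \sup_{x\in\mathcal X}|D(y,x)-f(x)| .
\]

\subsection{Sparsity at the Noise Level}

We call $m$ \emph{$(r,t)$-sparse} if there is a set $S\subset\{1,\dots,p\}$ with $|S|\le r$ such that
\[
d(m(x),m(x'))\le t\qquad\text{whenever }x_S=x'_S .
\]
This bounds the joint effect of all covariates outside $S$. Three examples of \eqref{model} show what can be expected.

\emph{Euclidean factors.} On $\R\times N$, take $Y_x=(x_1+\dots+x_p,z)$ with $z$ fixed. Here $\sigma=0$ and every covariate is active.

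\emph{Products.} On $M_1\times\dots\times M_k$, take $Y_x=(m_1(x_1),\dots,m_k(x_k))$ with nonconstant $m_j$. Here $\sigma=0$ and $k$ covariates are active.

\emph{Mixtures.} Let $\gamma:[-\sigma/2,\sigma/2]\to M$ be a minimizing unit-speed geodesic. For $x\in\{-1,1\}^p$ and $\|\beta\|_1\le1$, set
\begin{equation}\label{mix}
\mathbb P\{Y_x=\gamma(\pm\sigma/2)\}=\tfrac12(1\pm\langle\beta,x\rangle),
\qquad m(x)=\gamma(\sigma\langle\beta,x\rangle/2).
\end{equation}
With $\beta_j=1/p$, the covariates outside any $S$ move $m$ by $\sigma(1-|S|/p)$. A tolerance of order $\sigma$ is therefore unavoidable.

\section{Theoretical Properties}

We treat closed manifolds in Subsection~4.1, Hadamard manifolds in Subsection~4.2, and spaces with $r=1$ in Subsection~4.3. Subsection~4.4 returns to variable selection.

\subsection{Closed Manifolds}

\begin{theorem}[Sparsity on Closed Manifolds]\label{thm:closed}
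For every closed manifold $M$ there are constants $r$ and $C$, depending only on $M$, such that the regression function $m$ of any family $(P_x)$ satisfying Assumptions~\ref{ass:prod} and~\ref{ass:noise} is $(r,C\sqrt{\sigma^2+\varepsilon})$-sparse. In particular, under \eqref{model} it is $(r,C\sigma)$-sparse.
\end{theorem}

The theorem needs neither symmetry nor uniqueness of Fr\'echet means. It includes flat tori, where the cut locus alone is responsible. It also bounds misspecification from below: if $m$ is not $(r,t)$-sparse, then $\varepsilon\ge t^2/C^2-\sigma^2$, whatever function class is used for the additive fit. The constants come from a compactness argument and are not explicit.

\subsection{Hadamard Manifolds}

For a Hadamard manifold, define
\[
\theta=\sup_{a\ne b}\ \inf_{y\in M}\frac{|\log_ya-\log_yb|}{d(a,b)}\in[0,1].
\]

\begin{theorem}[Euclidean Factor or Sparsity]\label{thm:hadamard}
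For a cocompact Hadamard manifold $M$, the following are equivalent.
\begin{itemize}
\item[(i)] $M$ has no Euclidean factor.
\item[(ii)] $\theta<1$.
\item[(iii)] There are $r$ and $C$ such that, for all $p$ and $\sigma$, the regression function of every additive model is $(r,C\sigma)$-sparse.
\end{itemize}
On any Hadamard manifold with $\theta<1$, statement (iii) holds with
\[
r=q,\qquad C=(2q+1)\Big(\frac{5(q+1)}{1-\theta^2}+2\Big).
\]
\end{theorem}

The signal may be unbounded and the noise may have any size. Products of hyperbolic planes require $r\ge q/2$, so the value $r=q$ is optimal within a factor of two as a bound in terms of dimension.

\subsection{Spaces with One Dominant Covariate}

For real positive definite $k\times k$ matrices, the affine-invariant distance and Hilbert's projective distance are
\[
d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F,\qquad
d_H(A,B)=\log\frac{\lambda_{\max}(A^{-1}B)}{\lambda_{\min}(A^{-1}B)} .
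\]
The second vanishes exactly when $A$ and $B$ are proportional.

\begin{theorem}[One Dominant Covariate]\label{thm:one}
Assume the additive model \eqref{model}.
\begin{itemize}
\item[(a)] If $M$ is a Hadamard manifold with $q\ge2$ and sectional curvature bounded above by a negative constant, then $m$ is $(1,60\sigma)$-sparse.
\item[(b)] If $M$ is a sphere or a real or complex projective space with its standard metric, then $m$ is $(1,24\sigma)$-sparse.
\item[(c)] If $M$ is the space of positive definite $k\times k$ matrices with the affine-invariant metric, then there is an index $j_0$ such that $d_H(m(x),m(x'))\le99\sigma$ whenever $x_{j_0}=x'_{j_0}$.
\end{itemize}
\end{theorem}

The constants depend on neither the dimension nor the size of the curvature. In (c), the reference points $e^tI$ show that $\E\log\det Y_x$ is additive. The space is the product of a line and the matrices of determinant one. Hence its noiseless additive models are exactly
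\[
m(x)=\exp\Big\{\sum_{j=1}^p h_j(x_j)\Big\}A(x_{j_0}),\qquad \det A=1,
\]
with real functions $h_j$. Any number of covariates may affect the size of a covariance matrix, but only one may affect its shape.

\subsection{Consequences for Variable Selection}

Let $\Lambda_y$ be the Lipschitz constant of $\rho_y-\rho_{y_0}$. It is at most $4\diam M$ on a closed manifold and at most $2d(y,y_0)$ on a Hadamard manifold.

\begin{corollary}[Total Size of the Components]\label{cor}
Let $M$ be closed, or cocompact Hadamard without a Euclidean factor, and let $r,C$ be as above. Under \eqref{model} there is a set $S$ with $|S|\le r$ such that
\[
\sum_{j\notin S}\osc f_j(y,\cdot)\le(C+2)\Lambda_y\sigma\qquad\text{for every }y\in M .
\]
\end{corollary}

\citet{Yang} assume a finite active set, a minimum signal strength, and invariance of the active set in $y$. On the spaces of Corollary~\ref{cor} these conditions are linked. At most $r+(C+2)\Lambda_y\sigma/\delta$ components can have oscillation $\delta$ or more. Moreover, one set $S$ contains every component that exceeds $(C+2)\Lambda_y\sigma$ at any reference point $y$.

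\section{Estimation without a Sparsity Assumption}

Let $X$ be uniform on $\{-1,1\}^p$, and observe $n$ independent copies of $(X,Y)$. For a known $\sigma$, let $\mathcal P_\sigma$ consist of all additive models with $d(Y_x,m(x))\le\sigma$ almost surely for every $x$. The number and size of the effects are unrestricted. Put
\[
\mathcal L(\hat m)=2^{-p}\sum_x d^2(\hat m(x),m(x)).
\]
Let $R^*$ be the infimum of those $t$ for which some estimator has $\mathbb P\{\mathcal L(\hat m)>t\}\le1/4$ throughout $\mathcal P_\sigma$.

\begin{theorem}[Minimax Dichotomy]\label{thm:minimax}
Let $M$ be a cocompact Hadamard manifold. There are $n_0,c_0>0$ such that, for $n\ge n_0$, $n<p\le e^{c_0n}$ and $0<\sigma\le1$,
\[
R^*\asymp\sigma^2\sqrt{\frac{\log p}{n}}\quad\text{if $M$ has no Euclidean factor},
\]
and $R^*=\infty$ otherwise. All constants depend only on $M$.
\end{theorem}

The rate is the familiar one for an $\ell_1$ ball \citep{RWY}, and the thresholding and testing arguments are standard. The new point is that the geometry supplies the $\ell_1$ constraint, with a radius proportional to the noise level.

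\section{Conclusion}

On closed manifolds, and on cocompact Hadamard manifolds without a Euclidean factor, the additive model for squared distances allows only boundedly many covariates to act above the noise level. When the model holds, sparsity at that level need not be assumed. When many covariates have strong effects, the model cannot hold.

The results use additivity at all reference points of $M$. They do not restrict a regression at one fixed $y$, or the projected target of \citet{Choi} when additivity fails. They also do not apply to convex subsets of Hilbert spaces, such as the univariate Wasserstein space. We have not determined the smallest $r$ for a general closed manifold, or whether $r=1$ for every irreducible nonflat symmetric space.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement: Proofs}

\section{Switches and Squares}

A \emph{switch} consists of a set $T$ of coordinates and two values of $x_T$. A \emph{background} is a value of the remaining coordinates. The \emph{length} of a switch in a background is the distance between the two resulting means. Let $\Delta(T)$ be the supremum of all such lengths on $T$. The function $\Delta$ is subadditive by Assumption~\ref{ass:prod} and the triangle inequality.

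\begin{lemma}\label{lem:blocks}
If among any $r+1$ disjoint sets of coordinates one has $\Delta\le t$, then $m$ is $(r,(2r+1)t)$-sparse.
\end{lemma}

\begin{proof}
The set $S=\{j:\Delta(\{j\})>t\}$ has at most $r$ elements. Put the other indices into groups one at a time, closing a group as soon as its $\Delta$ exceeds $t$. At most $r$ groups are closed, and each has $\Delta\le2t$. The remainder has $\Delta\le t$. Thus $\Delta(S^c)\le(2r+1)t$.
\end{proof}

Two switches on disjoint sets, with the other coordinates fixed, form a \emph{square}. We write $a$ for the initial mean, $b$ and $c$ for the means after one switch, and $e$ for the mean after both. The corresponding responses are $Y_a,Y_b,Y_c,Y_e$. Define
\begin{align*}
\Box f&=f(a)+f(e)-f(b)-f(c),\\
\overline\Box f&=\E f(Y_a)+\E f(Y_e)-\E f(Y_b)-\E f(Y_c).
\end{align*}
A function of $x$ is additive exactly when its alternating sum over every square vanishes. By the definition of $\varepsilon$,
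\begin{equation}\label{square}
|\overline\Box(\rho_y-\rho_{y'})|\le8\varepsilon\qquad\text{for all }y,y'.
\end{equation}
Note that a switch and a change of its background form a square.

\section{Proof of Theorem~\ref{thm:closed}}

Put $\tau=\sqrt{\sigma^2+\varepsilon}$. As $M$ is bounded, we may assume $\tau\le1$. Let $\iota>0$ be the injectivity radius. The constants $C_i$ in this section depend only on $M$.

Regard $\Phi(z)=d^2(z,\cdot)$ as a continuous function modulo constants, with norm $\|\cdot\|=\osc$. Then
\begin{equation}\label{bilip}
2\iota\,d(z,z')\le\|\Phi(z)-\Phi(z')\|\le C_1d(z,z').
\end{equation}
The upper bound holds with $C_1=4\diam M$. For the lower bound, follow a minimizing geodesic from $z$ through $z'$ up to distance $\max\{\iota,d(z,z')\}$, and evaluate $\Phi(z)-\Phi(z')$ at its two ends. Since $\|F_x-\Phi(m(x))\|\le C_1\sigma$, inequality \eqref{square} gives, for every square,
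\begin{equation}\label{boxphi}
\|\Box\Phi\|\le C_2\tau .
\end{equation}
In particular, the lengths $l,l'$ of one switch in two backgrounds satisfy
\begin{equation}\label{background}
l'\le C_3(l+\tau).
\end{equation}

The main step is that two short switches above the noise level cannot be nearly parallel.

\begin{lemma}\label{lem:parallel}
There is $\delta\in(0,\iota)$, depending only on $M$, such that no square satisfies both $\tau/\delta<d(a,c)\le d(a,b)<\delta$ and $\angle_a(b,c)<\delta$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of squares, possibly from different regressions, in which $l=d(a,c)$ and $L=d(a,b)$ satisfy $0<l\le L\to0$ and $\tau=o(l)$, and the angle tends to zero. We suppress the index. Along a subsequence, $a\to z_0$, and the directions from $a$ to $b$ and to $c$ tend to one unit vector $u\in T_{z_0}M$. By \eqref{background}, $e\to z_0$. By \eqref{boxphi},
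\begin{equation}\label{firstorder}
\Box(\rho_y-\rho_{z_0})=o(l)\qquad\text{uniformly in }y.
\end{equation}

Choose $y_1,\dots,y_q$ near $z_0$ whose logarithms at $z_0$ form a basis. The functions $\phi_i=\rho_{y_i}-\rho_{z_0}$ are smooth coordinates near $z_0$. In these coordinates, \eqref{firstorder} gives
\begin{equation}\label{coords}
b-a=L(u+o(1)),\qquad c-a=l(u+o(1)),\qquad e-b=c-a+o(l).
\end{equation}
Hence $\Box f=o(l)$ uniformly over any family of functions bounded in $C^2$ near $z_0$.

\emph{Step 1: reference points off the cut locus.} Fix $y$ outside the cut locus of $z_0$, so that $f=\rho_y-\rho_{z_0}$ is smooth near $z_0$. Let $\tilde f$ be $f$ minus its first-order Taylor polynomial at $a$ in our coordinates. This polynomial is a combination of $1,\phi_1,\dots,\phi_q$ with bounded coefficients. So $\tilde f$ is defined and uniformly bounded on $M$, and $\overline\Box\tilde f=O(\varepsilon)$ by \eqref{square}. Its gradient at each corner $z\in\{a,b,c,e\}$ is $O(L)$. Therefore
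\[
|\tilde f(z')-\tilde f(z)|=O\big(L\,d(z,z')+d^2(z,z')\big)\qquad\text{uniformly in }z'\in M.
\]
Taking expectations gives $\Box\tilde f=O(\varepsilon+L\sigma+\sigma^2)=o(Ll)$.

On the other hand, replacing $e$ by $b+c-a$ changes $\tilde f(e)$ by $O(L)\,o(l)$. Taylor's formula and \eqref{coords} then give $\Box\tilde f=Ll\{\partial_u^2f(z_0)+o(1)\}$. Thus $\partial_u^2f(z_0)=0$.

Put $H_y=\frac12\Hess\rho_y(z_0)$. The coordinate and Riemannian Hessians differ by a term linear in the gradient, and $\nabla f(z_0)=-2\log_{z_0}y$. So there is a vector $w$, independent of $y$, with $\langle(H_y-I)u,u\rangle=\langle w,\log_{z_0}y\rangle$. Since $H_y-I=O(d^2(y,z_0))$ as $y\to z_0$, we have $w=0$. Hence
\begin{equation}\label{flatdir}
\langle(H_y-I)u,u\rangle=0\qquad\text{for all $y$ outside the cut locus of }z_0.
\end{equation}

\emph{Step 2: the cut point in direction $u$ is not conjugate.} Let $\gamma(t)=\exp_{z_0}(tu)$, and let $t_*$ be the last time at which $\gamma$ minimizes. It is finite because $M$ is compact. Fix $0<t<t_*$ and a unit vector $\xi\perp u$. Put
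\[
u_s=u\cos s+\xi\sin s,\qquad \xi_s=u\sin s-\xi\cos s,\qquad y_s=\exp_{z_0}(tu_s).
\]
For small $s$, the symmetric operator $H_{y_s}-I$ annihilates the radial direction $u_s$. As $u=u_s\cos s+\xi_s\sin s$, equation \eqref{flatdir} gives $\langle(H_{y_s}-I)\xi_s,\xi_s\rangle=0$ for small $s\neq0$. Letting $s\to0$, we conclude that $H_{\gamma(t)}=I$.

In a parallel frame along $\gamma$, let $A,B$ be the matrix solutions of the Jacobi equation with $A(0)=B'(0)=0$ and $A'(0)=B(0)=I$. Then $H_{\gamma(t)}=tA(t)^{-1}B(t)$, so $A=tB$ on $[0,t_*]$. Differentiating twice and using the Jacobi equation gives $B'=0$. Hence $A(t_*)=t_*I$ is invertible.

\emph{Step 3: a reference point near the cut point.} By Step~2, the map $(z,v)\mapsto(z,\exp_zv)$ is a diffeomorphism from an open neighborhood $\mathcal N$ of $t_*u$ in $TM$ onto a neighborhood of $(z_0,\gamma(t_*))$. Let $\lambda(z,y)$ be the length of the preimage vector $v$. This function is smooth, with $z$-gradient $-v/|v|$. Put $h=\lambda-d\ge0$.

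If $h(z,y)>0$, no minimizing geodesic from $z$ to $y$, parametrized on $[0,1]$, has its initial vector in $\mathcal N$. Restrict $(z,y)$ to a small enough neighborhood of $(z_0,\gamma(t_*))$. The lengths of these geodesics are then close to $t_*$, so their unit initial directions $\omega$ stay a fixed distance from $u$. By the first variation formula, the right derivative of $h(\cdot,y)$ along a vector $u'$ is
\[
-\langle v/|v|,u'\rangle+\max_\omega\langle\omega,u'\rangle .
\]
After shrinking the neighborhood again, this is at most $-\kappa$, for a fixed $\kappa>0$, whenever $h>0$ and $u'$ is close to $u$. Along coordinate segments in the neighborhood we therefore have
\begin{equation}\label{decay}
h(z+su',y)\le\max\{h(z,y)-\kappa s,\,0\},\qquad s\ge0 .
\end{equation}

Fix $t_-<t_*<t_+$ close to $t_*$. The function $h(\cdot,\gamma(t_-))$ vanishes near $z_0$, whereas $h(z_0,\gamma(t_+))>0$. Let $z_1=(a+c)/2$ in coordinates. Far enough along the sequence, the intermediate value theorem gives $y\in\gamma([t_-,t_+])$ with $h(z_1,y)=\kappa l/4$.

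By \eqref{coords}, each of $z_1-a$, $c-z_1$, $b-z_1$ and $e-z_1$ has the form $su'$ with $s\ge l/2$ and $u'\to u$. So \eqref{decay} shows that $h(a,y)\ge3\kappa l/4$ and that $h(\cdot,y)$ vanishes at $b$, $c$ and $e$. Consequently,
\[
\Box(\rho_y-\rho_{z_0})=\Box\{\lambda^2(\cdot,y)-\rho_{z_0}\}-h(a,y)\{\lambda(a,y)+d(a,y)\}
\le o(l)-\tfrac34\kappa t_*l .
\]
This contradicts \eqref{firstorder}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Let $K$ be a large constant depending only on $M$. Suppose that $T_1,\dots,T_N$ are disjoint sets with $\Delta(T_i)>K\tau$. Then $\tau<\diam M/K$. Choose on each $T_i$ a switch of length greater than $K\tau$, and let $x$ take the first value of every switch. Put $a=m(x)$, and let $b_i$ be the mean after the $i$th switch alone. By \eqref{background}, $d(a,b_i)>\tau/\delta$ if $K$ is large.

By Lemma~\ref{lem:parallel}, the points $b_i$ with $d(a,b_i)<\delta$ have $\delta$-separated directions at $a$. Their number is bounded in terms of $q$ and $\delta$.

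For the others, cover $M$ by finitely many sets of diameter at most $\iota\delta/(2C_1)$. Suppose that $k$ of the points with $d(a,b_i)\ge\delta$ lie in one set. Perform their switches successively and apply \eqref{boxphi} at each step. With \eqref{bilip}, this gives
\[
\tfrac32k\iota\delta\le\Big\|\sum_i\{\Phi(b_i)-\Phi(a)\}\Big\|\le C_1\diam M+kC_2\tau ,
\]
where the sum runs over these $k$ points. For large $K$ we have $C_2\tau\le\iota\delta/2$, so $k\le C_1\diam M/(\iota\delta)$. Thus $N$ is at most a constant $r$ depending only on $M$. Lemma~\ref{lem:blocks} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:hadamard}}

We first record three consequences of \eqref{model} on any Hadamard manifold. The vector
\[
g_x(y)=\E\log_yY_x=-\tfrac12\nabla F_x(y)
\]
is additive in $x$. Since $\log_y$ is $1$-Lipschitz,
\[
|g_x(y)-\log_ym(x)|\le\sigma,\qquad 0\le F_x(y)-|g_x(y)|^2\le\sigma^2 .
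\]
Since $F_x/2$ is $1$-strongly convex along geodesics \citep{Kar},
\begin{equation}\label{strong}
g_x(m(x))=0,\qquad d(y,m(x))\le|g_x(y)| .
\end{equation}
The change $v(y)$ in $g_x(y)$ caused by a switch does not depend on the background. If the switch takes the mean from $a$ to $b$ in some background, then
\begin{equation}\label{field}
|v(y)-(\log_yb-\log_ya)|\le2\sigma,\qquad |v(a)|\ge d(a,b).
\end{equation}
In particular, its lengths in two backgrounds differ by at most $2\sigma$.

Let $v,w$ be the fields of the two switches of a square. The alternating sum of $|g_x(y)|^2$ is $2\langle v(y),w(y)\rangle$. It differs by at most $2\sigma^2$ from $\overline\Box\rho_y$, which is constant in $y$. Hence
\begin{equation}\label{gram}
\osc_y\,\langle v(y),w(y)\rangle\le2\sigma^2 .
\end{equation}

We also use Busemann functions. For a unit-speed ray $\alpha$ from $z_0$, let $B(z)=\lim_{s\to\infty}\{d(z,\alpha(s))-s\}$. This function is convex and $C^2$, with $\nabla B(z_0)=-\dot\alpha(0)$, and it depends continuously on $\dot\alpha(0)$. Moreover $\Hess B(u,u)=-\langle J'(0),J(0)\rangle$, where $J$ is the bounded Jacobi field along $\alpha$ with $J(0)=u$ \citep{HI}. For $y=\alpha(s)$ and $n_y=s^{-1}\log_yz_0$,
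\begin{equation}\label{radial}
\langle\log_yz-\log_yz_0,\,n_y\rangle\to B(z)\qquad(s\to\infty).
\end{equation}
Indeed, $w=\log_yz-\log_yz_0$ is bounded and $d^2(z,y)=s^2+2s\langle w,n_y\rangle+|w|^2$.

\begin{proof}[Proof that (ii) implies (iii)]
Put $K=5(q+1)/(1-\theta^2)$. Suppose that $q+1$ disjoint sets have $\Delta>(K+2)\sigma$. As in the preceding section, we obtain $q+1$ switches from a common mean $a$, with fields $v_i$ and lengths $L_i>K\sigma$. Put $u_i=v_i/L_i$ and $\eta=\sigma/\min_iL_i<1/K$. By \eqref{field},
\[
|u_i(a)|\ge1,\qquad \sup_y|u_i(y)|\le1+2\eta,\qquad \inf_y|u_i(y)|\le\theta+2\eta .
\]
By \eqref{gram}, $\langle u_i,u_j\rangle$ has oscillation at most $2\eta^2$ for $i\ne j$.

The vectors $u_i(a)$ are linearly dependent. Write $\sum_it_iu_i(a)=0$ with $\max_i|t_i|=t_k=1$. For every $y$,
\begin{align*}
0&\le\Big|\sum_it_iu_i(y)\Big|^2-\Big|\sum_it_iu_i(a)\Big|^2\\
&\le|u_k(y)|^2-1+q(4\eta+4\eta^2)+2q(q+1)\eta^2 .
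\end{align*}
Taking the infimum over $y$ gives
\[
1-\theta^2\le(q+1)\eta\{4+(2q+4)\eta\}\le5(q+1)\eta<1-\theta^2,
\]
a contradiction. Lemma~\ref{lem:blocks} gives the stated constants. Cocompactness was not used.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
Fix a unit vector $u\in T_{z_0}M$. Along a ray $\alpha$ from $z_0$, let $U$ be its parallel transport, and let $R$ be the curvature tensor. We claim that $R(U,\dot\alpha)\dot\alpha\not\equiv0$ on some ray.

Otherwise $sU(s)$ is a Jacobi field on every ray, so the differential of $\exp_{z_0}$ preserves the length of $u$ at every point. By the Gauss lemma, $\exp_{z_0}$ then preserves the lengths of curves in each plane containing $u$. It does not decrease distances, so it embeds each such plane isometrically. Every point of $M$ thus lies on a line parallel to $\exp_{z_0}(\R u)$. The union of the lines parallel to a given line splits isometrically as $\R\times N$ \citep[Theorem II.2.14]{BH}, contrary to (i).

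Fix a ray as in the claim. Wherever a Jacobi field $J$ is nonzero,
\[
|J|''=\frac{|J|^2|J'|^2-\langle J,J'\rangle^2}{|J|^3}-\frac{\langle R(J,\dot\alpha)\dot\alpha,J\rangle}{|J|}\ge0 .
\]
If $J(0)=u$ and $|J|$ is positive and affine on $[0,s)$, then $J=|J|U$ and $R(U,\dot\alpha)\dot\alpha=0$ there. We apply this to two fields.

First, take $s$ large, $y=\alpha(s)$, and $J$ with $J(0)=u$, $J(s)=0$. Then $|J|$ is convex and not affine, so $|(d\log_y)(u)|=s|J'(s)|<1$. Second, for the bounded field, $|J|$ is convex, bounded and nonconstant. So $\Hess B(u,u)=-|J|'(0)>0$.

Both strict inequalities persist for nearby unit vectors. By cocompactness, there is $\delta\in(0,1)$ such that every unit-speed geodesic $\gamma$ admits a point $y$ and a Busemann function $B$ with
\[
|(\log_y\circ\,\gamma)'(t)|\le1-\delta,\qquad (B\circ\gamma)''(t)\ge\delta\qquad(|t|\le\delta).
\]
Let $a=\gamma(-l)$ and $b=\gamma(l)$. If $l\le1$, the first inequality gives $|\log_ya-\log_yb|\le2l(1-\delta^2)$.

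If $l>1$, normalize $B(\gamma(0))=0$, so that $B$ comes from a ray issuing from $\gamma(0)$. The second inequality and convexity give $B(a)+B(b)\ge\delta^2l$. Send $y$ to infinity along this ray, and put $w_z=\log_yz-\log_y\gamma(0)$. By \eqref{radial}, $\liminf|w_a+w_b|\ge\delta^2l$. Since $|w_a|,|w_b|\le l$, the parallelogram law gives
\[
\limsup|w_a-w_b|^2\le4l^2-\delta^4l^2 .
\]
The two cases together show that $\theta^2\le1-\delta^4/4$.
\end{proof}

Finally, (iii) implies (i) by the first example of Subsection~3.2 with $p>r$.

\section{Proofs of Theorem~\ref{thm:one} and Corollary~\ref{cor}}

\begin{proof}[Proof of (a)]
By Lemma~\ref{lem:blocks}, it suffices to exclude two disjoint sets with $\Delta>20\sigma$. They would give a square with $L=d(a,b)>18\sigma$ and $l=d(a,c)>18\sigma$. Put $\eta=\sigma/\min(L,l)<1/18$ and
\[
G(y)=\frac{\langle\log_yb-\log_ya,\ \log_yc-\log_ya\rangle}{Ll}.
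\]
By \eqref{field}, $G$ is within $4\eta+4\eta^2$ of $\langle v,w\rangle/(Ll)$. So \eqref{gram} gives $\osc G\le8\eta+10\eta^2<1/2$.

We show that $\osc G\ge1/2$. First, $G(a)=\cos\phi$, where $\phi=\angle_a(b,c)$. Next, send $y$ to infinity along the ray from $a$ with direction $\xi$ and Busemann function $B_\xi$. By comparison with constant negative curvature, the angles at $y$ between $a$, $b$ and $c$ decay exponentially. The components of the two vectors in $G$ orthogonal to $n_y$ therefore tend to zero. By \eqref{radial}, $G(y)\to B_\xi(b)B_\xi(c)/(Ll)$.

The continuous function $\xi\mapsto B_\xi(b)$ takes the values $\pm L$ on a connected sphere, so one of these limits is $0$. This settles the case $\phi=\pi$. If $\phi<\pi$, take $\xi$ opposite to the bisector of the angle. Convexity gives $B_\xi(b)\ge L\cos(\phi/2)$ and $B_\xi(c)\ge l\cos(\phi/2)$. The limit is then at least $(1+\cos\phi)/2$, which exceeds $\min(0,\cos\phi)$ by at least $1/2$.
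\end{proof}

\begin{proof}[Proof of (b)]
Put $t=\cos(\pi d/\diam M)$. On these spaces, the integral operator with kernel $f(t)$ acts on the $k$th Laplace eigenspace as a nonzero constant times
\[
\int_{-1}^1f(t)P_k^{(\alpha,\beta)}(t)(1-t)^\alpha(1+t)^\beta\,dt ,
\]
where $P_k^{(\alpha,\beta)}$ is a Jacobi polynomial and $\alpha,\beta>-1$ depend on $M$ \citep{Gan}. We use a sign argument of the kind familiar for geodesic energies \citep{BDM}. The series
\[
\arccos^2t=\sum_{i\ge1}\frac{2^{i+1}(1-t)^i}{i^2\binom{2i}{i}}
\]
converges uniformly on $[-1,1]$. By Rodrigues' formula, its $i$th term contributes zero if $i<k$ and a number of sign $(-1)^k$ if $i\ge k$. So all eigenvalues of the kernel $d^2$ are nonzero.

For any square, the signed measure $P_a+P_e-P_b-P_c$ has mass zero, and its integral of $\rho_y$ is constant in $y$. It therefore annihilates every eigenspace, so $P_a+P_e=P_b+P_c$. Integrating $d(a,\cdot)$ gives $d(a,b)\le d(c,e)+4\sigma$. Thus a change of background alters a length by at most $4\sigma$.

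Two disjoint sets with $\Delta>8\sigma$ would now give a square with $d(a,b),d(a,c)>2s$ for some $s>2\sigma$. By Markov's inequality, the ball of radius $s$ about $a$ has $P_a$-mass at least $3/4$ and $(P_b+P_c)$-mass at most $1/2$. This contradicts $P_a\le P_b+P_c$. Apply Lemma~\ref{lem:blocks}.
\end{proof}

\begin{proof}[Proof of (c)]
We define $\Delta$ using $d_H$, for which Lemma~\ref{lem:blocks} remains valid. Note that
\[
d_H(A,B)=\osc_{w\ne0}\,\log\frac{w^\top Bw}{w^\top Aw}\le\sqrt2\,d(A,B).
\]
For a unit vector $w$, put $y_s=\exp(-s\,ww^\top)$. As $s\to\infty$, one eigenvalue of $y_s^{-1}A$ is $e^s(w^\top Aw+o(1))$, and the others have positive limits. Hence
\[
\frac{d^2(A,y_s)-d^2(A,I)-s^2}{2s}\to\log w^\top Aw .
\]
The left side is at most $d(A,I)$ in absolute value. By dominated convergence, $\ell_x(w)=\E\log w^\top Y_xw$ is additive in $x$.

\emph{Reduction to a plane.} The change $h$ in $\ell_x$ caused by a switch does not depend on the background. Its oscillation is within $2\sqrt2\sigma$ of the length of the switch. Suppose that two disjoint sets have $\Delta>33\sigma$. We obtain a square whose changes $h_1,h_2$ both have oscillation greater than $30\sigma$.

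There are $w,w'$ with $|h_i(w)-h_i(w')|>10\sigma$ for both $i$. If not, choose $w_1,w_2$ at which $h_1$ differs by more than $20\sigma$. Every value of $h_1$ is more than $10\sigma$ from one of $h_1(w_1),h_1(w_2)$. So every value of $h_2$ is within $10\sigma$ of one of $h_2(w_1),h_2(w_2)$, and these two are within $10\sigma$ of each other. This would give $\osc h_2\le30\sigma$.

The vectors $w,w'$ are linearly independent, since $h_1$ is constant on lines. Write the unit vectors in their span as $w_t=(\cos t,\sin t)$. For each positive definite $A$, there are unique $\lambda>0$ and $\zeta(A)$ in the open unit disc with
\[
w_t^\top Aw_t=\lambda\,|1-\zeta(A)e^{-2it}|^2 .
\]
The Poincar\'e distance $\varrho$ of curvature $-1$ satisfies
\[
\varrho(\zeta(A),\zeta(B))=\tfrac12\osc_t\,\log\frac{w_t^\top Bw_t}{w_t^\top Aw_t}\le d(A,B)/\sqrt2 ,
\]
because a ratio of two Poisson kernels ranges over $[e^{-\varrho},e^{\varrho}]$. Thus $Z_x=\zeta(Y_x)$ has mean squared distance at most $\sigma^2/2$ from $\zeta(m(x))$. By the choice of $w,w'$, both $\varrho(\zeta(a),\zeta(b))$ and $\varrho(\zeta(a),\zeta(c))$ exceed $(5-\sqrt2)\sigma$.

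\emph{Holomorphic test functions.} The Fourier coefficients of $t\mapsto\ell_x(w_t)$ show that $\E Z_x^\nu$ is additive for every integer $\nu\ge1$. Let $\mathcal B$ be the set of holomorphic functions on the disc that are $1$-Lipschitz from $\varrho$ to the Euclidean distance. For $\varphi\in\mathcal B$, both $\E\varphi(Z_x)$ and $\E[\varphi(Z_x)^2]$ are additive. To see this, expand $\varphi(sz)$ and its square in power series for $s<1$. Then let $s\uparrow1$, using $|\varphi(sz)|\le|\varphi(0)|+\varrho(0,z)$.

Let $u(\varphi)$ and $v(\varphi)$ be the changes in $\E\varphi(Z_x)$ under the two switches. The alternating sum of $\E[\varphi(Z_x)^2]$ is zero. It equals $2u(\varphi)v(\varphi)$ plus four centered second moments, each of modulus at most $\sigma^2/2$. Hence
\begin{equation}\label{holo}
|u(\varphi)v(\varphi)|\le\sigma^2\qquad(\varphi\in\mathcal B).
\end{equation}

Every conformal map of the disc onto the strip $|\mathrm{Im}\,z|<\pi/2$ belongs to $\mathcal B$, and one can be chosen to send a given geodesic isometrically onto the real axis. So there are $\varphi_1,\varphi_2\in\mathcal B$ with
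\[
|u(\varphi_1)|,\ |v(\varphi_2)|>(5-2\sqrt2)\sigma\ge2\sigma .
\]
For $|\omega|=1$, the function $(\varphi_1+\omega\varphi_2)/2$ belongs to $\mathcal B$. By Jensen's formula, the average of $\log|z+\omega z'|$ over $\omega$ is $\log\max(|z|,|z'|)$. Some $\omega$ therefore gives $|uv|\ge|u(\varphi_1)v(\varphi_2)|/4>\sigma^2$, contrary to \eqref{holo}. Lemma~\ref{lem:blocks} with $t=33\sigma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $S$ from Theorem~\ref{thm:closed} or~\ref{thm:hadamard}. The sum of the oscillations equals the supremum of $D(y,x)-D(y,x')$ over pairs with $x_S=x'_S$. Each such difference is at most $\Lambda_y\{d(m(x),m(x'))+2\sigma\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} Suppose that $M$ has no Euclidean factor, and take $S$ and $C$ from Theorem~\ref{thm:hadamard}. Split the sample in half. A \emph{cell} is a subset of the cube obtained by fixing at most $2q$ coordinates. There are at most $(2p+1)^{2q}$ cells, each of probability at least $4^{-q}$. Take $c_0$ small and $n_0$ large. By Chernoff's bound, with probability at least $7/8$, every cell contains at least $4^{-q}n/5$ observations from each half. We work on this event.

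Choose $\hat S$ with $|\hat S|\le q$ such that any two first-half observations agreeing on $\hat S$ have responses within $(C+2)\sigma$. The set $S$ is one such choice. Fix a cell $Q$ determined by the coordinates in $\hat S$, and a first-half response $a$ from it. Every $x\in Q$ agrees on $\hat S\cup S$ with some first-half observation. So $m(x)$ and, almost surely, $Y_x$ lie within $R=2(C+2)\sigma$ of $a$.

Let $\mathbb B$ be the closed unit ball of $T_aM$. For $d(z,a)\le R$, define $\Psi(z):\mathbb B\to T_aM$ by
\[
\Psi(z)(v)=R^{-1}\log_{\exp_a(Rv)}z ,
\]
transported radially back to $a$. Then $|\Psi|\le2$. Its derivatives of each order in $v$ are bounded by constants depending only on $M$, by cocompactness and $\sigma\le1$. By additivity, on $Q$,
\[
\E\Psi(Y_x)=\sum_jx_j\psi_j ,
\]
where $j$ runs over $0$ and the indices outside $\hat S$, and $x_0=1$. Choosing the signs $x_j$ shows that $\sum_j|\partial^\alpha\psi_j(v)|\le C_\alpha$ for every $v$ and every multi-index $\alpha$. Integrate over $v$ and use the Sobolev embeddings $W^{2q+1,1}(\mathbb B)\subset H^q(\mathbb B)\subset C(\mathbb B)$. This gives $\sum_j\|\psi_j\|\le C'$ in the Hilbert norm of $H^q$.

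Estimate $\psi_j$ by averaging $X_{ij}\Psi(Y_i)$ over the second-half observations in $Q$. Hoeffding's inequality in Hilbert space \citep{Pin} states that an average of $N$ independent centered vectors of norm at most $b$ has norm above $t$ with probability at most $2e^{-Nt^2/(2b^2)}$. So, with conditional probability at least $7/8$, the errors for all $j$ and $Q$ are at most $\lambda=C''\sqrt{(\log p)/n}$.

Set the estimates of norm at most $2\lambda$ to zero, and call the results $\tilde\psi_j$. Then $\|\tilde\psi_j-\psi_j\|\le\min(\|\psi_j\|,3\lambda)$, so
\[
\sum_j\|\tilde\psi_j-\psi_j\|^2\le3C'\lambda .
\]
Let $\hat v$ minimize $|\sum_jx_j\tilde\psi_j(v)|$ on $\mathbb B$, and put $\hat m(x)=\exp_a(R\hat v)$. The function $\sum_jx_j\psi_j$ vanishes at $R^{-1}\log_am(x)$. By \eqref{strong},
\[
d(\hat m(x),m(x))\le2R\,\Big\|\sum_jx_j(\tilde\psi_j-\psi_j)\Big\|_\infty .
\]
Bound the supremum norm by the Hilbert norm, square, and average over $x$. Orthogonality of the $x_j$ gives $\mathcal L(\hat m)=O(\sigma^2\lambda)$.

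\emph{Lower bound.} Put $k=\lceil\sqrt{n/\log p}\,\rceil$, so that $k\le\sqrt p$ for large $n_0$. The sparse Varshamov--Gilbert bound gives at least $\exp(c_1k\log p)$ subsets $A$ of size $k$ whose pairwise symmetric differences have size at least $k/2$. Use the models \eqref{mix} with $\beta=(c_2/k)1_A$ and $c_2\le1$. They belong to $\mathcal P_\sigma$, and their regression functions have mean squared distance at least $c_2^2\sigma^2/(8k)$ from each other. The Kullback--Leibler divergence of each sample law from the law with $\beta=0$ is at most
\[
n\|\beta\|_2^2=c_2^2n/k\le c_2^2k\log p .
\]
For small $c_2$, Fano's inequality gives $R^*\ge c_3\sigma^2/k$, which has the required order.

\emph{Euclidean factor.} Let $M=\R\times N$ and $Y_x=(\langle\beta,x\rangle,z)$. Let $\hat\beta$ be the vector of linear Fourier coefficients of the first coordinate of $\hat m$. Bessel's inequality gives $\mathcal L(\hat m)\ge|\hat\beta-\beta|^2$. Draw $\beta$ from $N(0,s^2I_p)$. Since $p>n$, the component of $\beta$ along a unit vector orthogonal to all observed covariate vectors remains $N(0,s^2)$ given the data. Hence $\mathbb P\{\mathcal L(\hat m)\le t\}\le\sqrt t/s$ for every estimator. Letting $s\to\infty$ gives $R^*=\infty$. \qed

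{\small
\begin{thebibliography}{99}
\bibitem[Bilyk et al.(2018)]{BDM} Bilyk, D., Dai, F. \& Matzke, R. (2018), `The Stolarsky principle and energy optimization on the sphere', \emph{Constr. Approx.} \textbf{48}.
\bibitem[Bridson and Haefliger(1999)]{BH} Bridson, M. R. \& Haefliger, A. (1999), \emph{Metric Spaces of Non-Positive Curvature}, Springer.
\bibitem[Choi et al.(2026)]{Choi} Choi, C., Song, W., M\"uller, H.-G. \& Park, B. U. (2026), `Additive Fr\'echet regression for random objects', arXiv:2611.26614.
\bibitem[Friedgut et al.(2002)]{FKN} Friedgut, E., Kalai, G. \& Naor, A. (2002), `Boolean functions whose Fourier transform is concentrated on the first two levels', \emph{Adv. Appl. Math.} \textbf{29}.
\bibitem[Gangolli(1967)]{Gan} Gangolli, R. (1967), `Positive definite kernels on homogeneous spaces and certain stochastic processes related to L\'evy's Brownian motion of several parameters', \emph{Ann. Inst. H. Poincar\'e B} \textbf{3}.
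\bibitem[Heintze and Im Hof(1977)]{HI} Heintze, E. \& Im Hof, H.-C. (1977), `Geometry of horospheres', \emph{J. Differential Geom.} \textbf{12}.
\bibitem[Jeon and Park(2020)]{JP} Jeon, J. M. \& Park, B. U. (2020), `Additive regression with Hilbertian responses', \emph{Ann. Statist.} \textbf{48}.
\bibitem[Karcher(1977)]{Kar} Karcher, H. (1977), `Riemannian center of mass and mollifier smoothing', \emph{Comm. Pure Appl. Math.} \textbf{30}.
\bibitem[Lin et al.(2023)]{LMP} Lin, Z., M\"uller, H.-G. \& Park, B. U. (2023), `Additive models for symmetric positive-definite matrices and Lie groups', \emph{Biometrika} \textbf{110}.
\bibitem[Lyons(2014)]{Ly14} Lyons, R. (2014), `Hyperbolic space has strong negative type', \emph{Illinois J. Math.} \textbf{58}.
\bibitem[Lyons(2020)]{Ly20} Lyons, R. (2020), `Strong negative type in spheres', \emph{Pacific J. Math.} \textbf{307}.
\bibitem[Lytchak(2026)]{Lyt} Lytchak, A. (2026), `A question of Ulam and a theorem of de Rham', arXiv:2610.00200.
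\bibitem[Petersen and M\"uller(2019)]{PM} Petersen, A. \& M\"uller, H.-G. (2019), `Fr\'echet regression for random objects with Euclidean predictors', \emph{Ann. Statist.} \textbf{47}.
\bibitem[Pinelis(1994)]{Pin} Pinelis, I. (1994), `Optimum bounds for the distributions of martingales in Banach spaces', \emph{Ann. Probab.} \textbf{22}.
\bibitem[Raskutti et al.(2011)]{RWY} Raskutti, G., Wainwright, M. J. \& Yu, B. (2011), `Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls', \emph{IEEE Trans. Inform. Theory} \textbf{57}.
\bibitem[Ravikumar et al.(2009)]{Rav} Ravikumar, P., Lafferty, J., Liu, H. \& Wasserman, L. (2009), `Sparse additive models', \emph{J. R. Stat. Soc. B} \textbf{71}.
\bibitem[Rubinstein and Safra(2015)]{RS} Rubinstein, A. \& Safra, M. (2015), `Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input', arXiv:1512.09045.
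\bibitem[Stone(1985)]{Stone} Stone, C. J. (1985), `Additive regression and other nonparametric models', \emph{Ann. Statist.} \textbf{13}.
\bibitem[Tucker et al.(2023)]{TWM} Tucker, D. C., Wu, Y. \& M\"uller, H.-G. (2023), `Variable selection for global Fr\'echet regression', \emph{J. Amer. Statist. Assoc.} \textbf{118}.
\bibitem[Yang et al.(2025)]{Yang} Yang, H., Bhattacharjee, S., Xue, L. \& Li, B. (2025), `Variable selection for additive global Fr\'echet regression', arXiv:2509.13685.
\end{thebibliography}
}

\end{document}
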